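\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{Numerical Solution of the Neural Field Equation with Delay: Convergence of Arbitrary Order on Semialgebraic Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the numerical solution of the neural field equation with a space-dependent delay. The domain and the delay are bounded and semialgebraic, and the firing rate has bounded continuous derivatives up to order $2k$. The connectivity, the input and the history are $C^{2k}$ functions of bounded semialgebraic maps, so they may have kinks and jumps. No compatibility between the history and the equation is required. We prove that the solution is of class $C^{2k}$ in finitely many charts, which depend only on $k$ and on the geometry. Gaussian quadrature and interpolation in these charts give a fully discrete method with uniform error $O(h^{2k})$ on a finite time interval, for every $k$ and in every dimension. The charts are not explicit, and we give no bound for their number. We also analyse the uniform-grid scheme of Lima and Buckwar, without rank reduction, on a square with constant propagation speed. For $C^3$ data and $k\ge2$ its global error is $O(h_t^2+h^3)$, and the exponent $3$ cannot be improved.
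\end{abstract}

\section{Introduction}

Neural field models, which go back to Wilson and Cowan \cite{WC} and Amari \cite{Amari}, treat the cortex as a continuum of interacting neurons. Signals travel through this continuum at finite speed, so realistic models contain a delay that depends on the positions of the sender and the receiver. Their study relies largely on simulation, and in two dimensions every refinement of the grid is expensive. This makes methods of high order attractive, provided that their order survives the presence of the delay.

We consider the equation
\begin{equation}\label{nfe}
c\,\frac{\partial}{\partial t}V(x,t)=I(x,t)-V(x,t)+\int_\Omega K(x,y)\,S\big(V(y,t-\tau(x,y))\big)\,dy,
\end{equation}
for $x\in\Omega\subset\Rb^d$ and $0<t\le T$, with the initial condition
\begin{equation}\label{init}
V(x,t)=V_0(x,t),\qquad x\in\Omega,\quad -\tau_{max}\le t\le0 .
\end{equation}
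Here $V$ is the membrane potential, $I$ the input, $K$ the connectivity, $S$ the firing rate, and $c>0$. The basic case is $\Omega=[-1,1]^2$ with $\tau(x,y)=|x-y|/v$, where $v$ is the propagation speed.

Faye and Faugeras \cite{FF} studied the well-posedness of this problem and computed solutions by reducing it to a system of delay differential equations. Hutt and Rougier \cite{HR} accelerated the evaluation of the integral by Fourier transforms. Lima and Buckwar \cite{LB} combined the two-step backward difference formula, with step $h_t$, and Gaussian quadrature, with $k$ nodes in each subinterval of length $h$. Their Theorem 2.4 bounds the spatial error of one time step by $O(h^{2k})$, when there is no delay and the kernel, the firing rate and the time-discrete solution are sufficiently smooth. They expected the global error to be $O(h_t^2+h^{2k})$, and left the analysis of the delay equation open.

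For equations without delay, Avitabile \cite{Av} later gave a general convergence theory of projection methods, and Shaw, Kilpatrick and Avitabile \cite{SKA} developed high order methods on surfaces. For the delay equation, the closest result known to us is due to Polner, van der Vegt and van Gils \cite[Theorem 4.1]{PVG}. They analyse a space-time Galerkin method with exact integrals. Their estimate of order $s$ in space assumes, in particular, that $V\in H^1(0,T;H^s(\Omega))$. We shall see that for $s\ge4$ this assumption can fail even when $K,S,I,V_0$ are analytic, because the boundary emits singular fronts which travel through the domain.

In this paper we obtain the order $2k$, for every $k$, from assumptions on the data alone. Recall that a set is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities. A map is semialgebraic if its graph is; it need not be continuous. For an integer $r\ge1$ we make the following hypothesis.

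\medskip
\noindent{\bf (H$_r$)} \emph{The set $\Omega$ is bounded and semialgebraic, and $\tau:\Omega\times\Omega\to[0,\tau_{max}]$ is semialgebraic. Moreover,
\[
K=\hat K\circ\alpha_K,\qquad I=\hat I\circ\alpha_I,\qquad V_0=\hat V_0\circ\alpha_0,
\]
where $\alpha_K,\alpha_I,\alpha_0$ are bounded semialgebraic maps into Euclidean spaces, and $\hat K,\hat I,\hat V_0$ are $C^r$ functions whose derivatives of orders $0,\dots,r$ are bounded by a number $L$. Finally, $S\in C^r(\Rb)$, and $|S(0)|,|S'|,\dots,|S^{(r)}|\le L$.}
\medskip

We call $(\Omega,\tau,\tau_{max},T,\alpha_K,\alpha_I,\alpha_0)$ the \emph{geometry} of the problem. The hypothesis covers polygons and discs, the delays $\tau=0$ and $\tau=|x-y|/v$, and the Gaussian and exponential kernels used in \cite{LB,LB2}. Since indicator functions may be components of the maps $\alpha$, it also covers top-hat kernels and stimuli which are switched on in a semialgebraic region. It does not cover a Heaviside firing rate.

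Our main result is Theorem \ref{main}. Under (H$_{2k}$), a fully discrete method with $O(h^{-d-1})$ unknowns satisfies, for small $h$,
\[
\sup_{x\in\Omega,\ 0\le t\le T}|V(x,t)-V^h(x,t)|\le C\,h^{2k}.
\]
Compared with \cite[Theorem 2.4]{LB}, this bound is global in time, includes the time discretization and the delay, and assumes nothing about the solution. To our knowledge, no method of arbitrary order was known under assumptions on the data alone, even in the basic case. The method uses the Gaussian nodes of \cite{LB}, transported by finitely many maps which depend only on $k$ and the geometry. A change of the scheme is necessary. In the basic case, with $C^3$ data and $k\ge2$, we prove that the scheme of \cite{LB} without rank reduction has global error $O(h_t^2+h^3)$, and that the exponent $3$ is sharp.

The maps come from the algebraic lemma of Yomdin \cite{Yomdin} and Gromov \cite{Gromov}, in the cellular form proved by Binyamini and Novikov \cite{BN}. Our new step is to show that an integral operator whose kernel is smooth in such charts gains one derivative, provided that the charts are refined. This extends two classical devices: the tracking of breaking points in delay equations \cite{BZ}, and the use of graded meshes for weakly singular integral equations \cite{Vainikko}. Related results are the stability under integration of a class of functions generated by subanalytic ones \cite{CM}, and the smoothing of kinks and jumps by integration in one variable \cite{GKLS}. Once the smoothness of the solution is known, the error analysis follows the usual lines for discrete collocation \cite{Atkinson}.

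Sec.~2 constructs and analyses the method, and then treats the uniform grid. Sec.~3 contains two examples which limit the accuracy of standard grids. Conclusions are drawn in Sec.~4.

\section{Numerical Method}
\subsection{Delay Equation on Mapped Grids}

Throughout this subsection we assume (H$_r$). The constants $C$ may depend on $r$, $c$, $L$ and the geometry, but not on $h$. In the lemmas they depend on the given sets, maps and charts, but not on the functions being estimated.

\subsubsection{Integral Form}

Put $Q=\Omega\times[-\tau_{max},T]$ and $t_+=\max(t,0)$, and extend $I$ by zero for $t<0$. For bounded Borel functions on $Q$ we define
\begin{align}
(\cA f)(y,\sigma)&=\frac1c\int_{-\tau_{max}}^{T}1_{\{s<\sigma\}}\,e^{-(\sigma-s)/c}f(y,s)\,ds,\label{A}\\
(\cB W)(x,t)&=\int_\Omega K(x,y)\Big(W\big(y,t_+-\tau(x,y)\big)-e^{-t_+/c}\,W\big(y,-\tau(x,y)\big)\Big)\,dy.\label{B}
\end{align}
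The product $\cB\cA$ is the integral operator on $Q$ with kernel
\begin{equation}\label{kappa}
\kappa\big((x,t),(y,s)\big)=\frac1c\,K(x,y)\,e^{-(t-s-\tau(x,y))/c}\,1_{\{0<s+\tau(x,y)<t\}} .
\end{equation}
Hence variation of constants turns \eqref{nfe}--\eqref{init} into
\begin{equation}\label{int}
V=F_0+\cA I+\cB\cA\,S(V),\qquad F_0(x,t)=e^{-t_+/c}\,V_0(x,t-t_+).
\end{equation}
By a solution we mean a bounded Borel function which satisfies \eqref{int} at every point of $Q$. Every bounded classical solution is of this kind.

We use Bielecki's weighted norm $\|f\|_\gamma=\sup_Q e^{-\gamma t}|f(x,t)|$, with $\gamma>0$. The integrand in \eqref{B} vanishes for $t\le0$, and for $t>0$ it involves only times not exceeding $t$. Therefore
\begin{equation}\label{weights}
\|\cA f\|_\gamma\le\frac{1}{c\gamma}\|f\|_\gamma,\qquad \|\cB W\|_\gamma\le2L|\Omega|\,\|W\|_\gamma .
\end{equation}
For large $\gamma$ the right-hand side of \eqref{int} is a contraction. So the solution exists, is unique, and satisfies $\|V\|_\infty\le C$.

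\subsubsection{Charts}

We use without comment the elementary properties of semialgebraic sets \cite{BCR}: closure under projections, compositions, inverses and topological closure, and the existence of cylindrical decompositions.

A \emph{cell} $D\subset\Rb^\ell$ is a product of $\ell$ factors, each equal to $(0,1)$ or $\{0\}$. The variables of the first kind are called \emph{free}. We write $C_b^j(D)$ for the space of functions whose derivatives up to order $j$ in the free variables are continuous and bounded.

A \emph{chart} is a semialgebraic map $\phi:D\to\Rb^\ell$ of class $C_b^{r+1}$ such that $\phi_i$ depends only on $u_1,\dots,u_i$, and is strictly increasing in $u_i$ whenever $u_i$ is free. Charts are injective. An \emph{atlas} of a bounded semialgebraic set $X$ is a finite set $\Phi$ of charts whose images form a partition of $X$. For $f:X\to\Rb$ and $0\le j\le r$ we put
\[
\|f\|_{j,\Phi}=\max_{\phi\in\Phi}\|f\circ\phi\|_{C_b^j},
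\]
with the value $\infty$ if some $f\circ\phi$ is not in $C_b^j$. No continuity between different charts is required. A function with finite norm is bounded and Borel.

The result of Binyamini and Novikov \cite{BN}, after an affine scaling, reads as follows.
\begin{quote}
\emph{Let $X\subset\Rb^\ell$ be a bounded semialgebraic set and $\alpha:X\to\Rb^q$ a bounded semialgebraic map. There are finitely many charts $\phi$, whose images have union $X$, such that each $\alpha\circ\phi$ is of class $C_b^{r+1}$.}
\end{quote}
We need the images to be disjoint. A stronger statement was proved by Novikov and Zak \cite{NZ}; for completeness we deduce the one we need, by induction on $\ell$. The case $\ell=0$ is trivial.

Take a cylindrical decomposition compatible with the images of the above charts. It suffices to treat one of its members $E\subset X$. This set lies in the image of a chart $\phi=(\phi',\chi)$, where $\chi$ is the last component. Let $E'$ be the projection of $E$ on the first $\ell-1$ coordinates, and put $u=(\phi')^{-1}$ on $E'$. Consider the preimage under $\chi(u(x'),\cdot)$ of the fibre of $E$ over $x'$. Either it is an interval $(a(x'),b(x'))$ for all $x'\in E'$, or it is a point $a(x')=b(x')$ for all $x'\in E'$. By induction, $E'$ has an atlas $\Theta$ in which $u,a,b$ are of class $C_b^{r+1}$. For $\theta\in\Theta$ set
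\[
\psi(p,w)=\phi\Big(u(\theta(p)),\ (1-w)\,a(\theta(p))+w\,b(\theta(p))\Big),
\]
with $w\in(0,1)$ in the first case and $w=0$ in the second. The first $\ell-1$ components of $\psi$ equal $\theta(p)$. Thus these maps form an atlas of $E$, and $\alpha\circ\psi\in C_b^{r+1}$ by the chain rule. We have proved the following.

\begin{lemma}\label{atlas}
For every bounded semialgebraic map $\alpha$ on a bounded semialgebraic set $X$, there is an atlas of $X$ in whose charts $\alpha$ is of class $C_b^{r+1}$.
\end{lemma}

Next we pass from several atlases to a single one. Let $\beta_i:X\to X_i$ be finitely many semialgebraic maps, and let $\Phi_i$ be an atlas of $X_i$, with its charts numbered. To $x\in X$ assign, for each $i$, the number of the chart $\phi\in\Phi_i$ whose image contains $\beta_i(x)$, together with the point $\phi^{-1}(\beta_i(x))$. This assignment is bounded and semialgebraic. Let $\Psi$ be the atlas which Lemma \ref{atlas} provides for it. On each chart $\psi\in\Psi$ the assigned numbers are continuous, hence constant. Therefore $\beta_i\circ\psi=\phi\circ\theta$ for a single $\phi\in\Phi_i$ and some $\theta\in C_b^{r+1}$. The chain rule gives the next lemma.

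\begin{lemma}\label{refine}
Given finitely many semialgebraic maps $\beta_i:X\to X_i$ between bounded semialgebraic sets, and atlases $\Phi_i$ of $X_i$, there is an atlas $\Psi$ of $X$ such that
\[
\|f\circ\beta_i\|_{j,\Psi}\le C\,\|f\|_{j,\Phi_i}\qquad\text{for all $i$, all $f$, and }0\le j\le r .
\]
\end{lemma}

In particular, taking $\beta_i$ to be the identity, we can add and multiply functions which are smooth in different atlases.

We now turn to integrals depending on a parameter. Let $X\subset\Rb^\ell$ and $Y\subset\Rb^m$ be bounded and semialgebraic, and let $\Phi$ be an atlas of $X\times Y$. Its charts have the form $\phi(u,w)=(\phi'(u),\chi(u,w))$, where $u$ ranges over a cell $D'\subset\Rb^\ell$. Call $\phi$ \emph{full} if all $m$ variables $w$ are free, and in that case put $J=\det\partial_w\chi\ge0$. Note that $J\in C_b^r$.

For fixed $x$, consider the charts with $x\in\phi'(D')$, and let $u=(\phi')^{-1}(x)$. The images of the maps $\chi(u,\cdot)$ form a partition of $Y$, and those coming from charts which are not full have measure zero. A change of variables yields
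\begin{equation}\label{fibre}
\begin{gathered}
\int_Y g(x,y)\,dy=\sum_{\phi\ \text{full},\ x\in\phi'(D')}G_\phi\big((\phi')^{-1}(x)\big),\\
G_\phi(u)=\int_{(0,1)^m}g(\phi(u,w))\,J(u,w)\,dw .
\end{gathered}
\end{equation}
If $\Theta_\phi$ is an atlas of $D'$, the maps $\phi'\circ\theta$ with $\theta\in\Theta_\phi$ form an atlas of $\phi'(D')$. We complete it to an atlas of $X$ by adding an atlas of $X\setminus\phi'(D')$, where the corresponding term of the sum is zero. By Lemma \ref{refine} there is then an atlas $\Psi$ of $X$, independent of $g$, such that
\begin{equation}\label{glue}
\Big\|\int_Y g(\cdot,y)\,dy\Big\|_{j,\Psi}\le C\max_{\phi\ \text{full}}\|G_\phi\|_{j,\Theta_\phi},\qquad 0\le j\le r.
\end{equation}
Let $\Theta_\phi$ consist of the identity map, and differentiate $G_\phi$ under the integral sign. This gives the following.

\begin{lemma}\label{integral}
For every atlas $\Phi$ of $X\times Y$ there is an atlas $\Psi$ of $X$ such that $\|\int_Yg(\cdot,y)\,dy\|_{j,\Psi}\le C\|g\|_{j,\Phi}$ for all $g$ and $0\le j\le r$.
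\end{lemma}

\subsubsection{Smoothness of the Solution}

Lemma \ref{integral} shows that integration loses no derivative. We now show that it gains one when the integrand has the form $\kappa(x,y)f(y)$, with $\kappa$ smoother than $f$. Let $m\ge2$, let $\kappa$ be a function on $X\times Y$ with $\|\kappa\|_{r,\Phi}\le1$, and put
\[
(\cK f)(x)=\int_Y\kappa(x,y)f(y)\,dy .
\]
Fix a full chart $\phi$, and write $\tilde\kappa=\kappa\circ\phi$. The corresponding function in \eqref{fibre} is
\[
G(u)=\int_{(0,1)^m}\tilde\kappa(u,w)\,f(\chi(u,w))\,J(u,w)\,dw .
\]
Our aim is to differentiate $G$ without differentiating $f$.

For each free variable $u_i$ define the vector field
\[
b_i=\operatorname{adj}(\partial_w\chi)\,\partial_{u_i}\chi\in C_b^r ,
\]
where $\operatorname{adj}$ is the adjugate matrix. Then $(\partial_w\chi)\,b_i=J\,\partial_{u_i}\chi$. The columns of $\operatorname{adj}(\partial_w\chi)$ are divergence free, by Piola's identity, so Jacobi's formula gives $\operatorname{div}_wb_i=\partial_{u_i}J$. For $f\in C^1(\Rb^m)$ these two relations imply
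\[
\partial_{u_i}\big(f(\chi)J\big)=\operatorname{div}_w\big(f(\chi)\,b_i\big).
\]
The functions $\tilde\kappa$, $b_i$ and $\chi$ are Lipschitz on a convex set, so they extend continuously to the faces of the cube. The divergence theorem now gives a form of Reynolds' transport formula, namely $\partial_{u_i}G=H_i$, where
\begin{equation}\label{H}
H_i(u)=\int_{(0,1)^m}\big(J\,\partial_{u_i}\tilde\kappa-b_i\cdot\nabla_w\tilde\kappa\big)f(\chi)\,dw
+\int_{\partial(0,1)^m}\tilde\kappa\,(b_i\cdot\mathbf n)\,f(\chi)\,dw
\end{equation}
and $\mathbf n$ is the outer normal. Consequently, for every $C^1$ path $\zeta:[0,1]\to D'$,
\begin{equation}\label{path}
G(\zeta(1))-G(\zeta(0))=\int_0^1\sum_iH_i(\zeta(s))\,\zeta_i'(s)\,ds .
\end{equation}

Each side of \eqref{path} is the integral of $f$ against a finite signed Borel measure on the compact set $\overline Y$. The two measures agree on $C^1$ functions, so they coincide. Hence \eqref{path} holds for \emph{every} bounded Borel function $f$ on $\overline Y$, with $H_i$ defined by \eqref{H}. We apply it to functions on $Y$, extended by zero.

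A first consequence is that $G$ is bounded and Lipschitz, with constants at most $C\|f\|_\infty$. By \eqref{glue}, this bounds $\|\cK f\|_{0,\Psi_0}$ for a suitable atlas $\Psi_0$.

Now let $\Xi$ be an atlas of $Y$, completed to an atlas of $\overline Y$, and suppose that $\|f\|_{j,\Xi}\le1$ for some $0\le j\le r-1$. Formula \eqref{H} is a sum of one integral over $(0,1)^m$ and $2m$ integrals over copies of $(0,1)^{m-1}$. In each of them, $\chi$ is a semialgebraic map into $\overline Y$, and the coefficient of $f(\chi)$ is bounded in $C_b^{r-1}$. On the faces this holds because the derivatives of $\tilde\kappa\,b_i$ up to order $r-1$ are Lipschitz.

By Lemma \ref{refine}, each integrand has a bounded norm of order $j$ in a suitable atlas. By Lemmas \ref{integral} and \ref{refine}, there is then an atlas $\Theta$ of $D'$ with $\|H_i\|_{j,\Theta}\le C$ for all $i$. This atlas depends only on $\phi$ and $\Xi$. Let $\theta\in\Theta$. The functions $H_i\circ\theta$ are continuous, so we may apply \eqref{path} to the images under $\theta$ of coordinate segments and then differentiate. We obtain
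\[
\partial_{p_a}(G\circ\theta)=\sum_i(H_i\circ\theta)\,\partial_{p_a}\theta_i
\]
for each free variable $p_a$ of $\theta$. The right-hand side is bounded in $C_b^j$. Thus $\|G\|_{j+1,\Theta}\le C$, and \eqref{glue} completes the proof of the following lemma.

\begin{lemma}\label{gain}
Let $\Phi$ be an atlas of $X\times Y$, where $Y\subset\Rb^m$ and $m\ge2$. There is an atlas $\Psi_0$ of $X$ such that, for all $\kappa$ with finite norm and all bounded Borel $f$,
\[
\|\cK f\|_{0,\Psi_0}\le C\,\|\kappa\|_{r,\Phi}\,\|f\|_\infty .
\]
For every atlas $\Xi$ of $Y$ there is an atlas $\Psi$ of $X$, independent of $\kappa$ and $f$, such that
\[
\|\cK f\|_{j+1,\Psi}\le C\,\|\kappa\|_{r,\Phi}\,\|f\|_{j,\Xi},\qquad 0\le j\le r-1 .
\]
\end{lemma}

We apply this with $X=Y=Q$ and the kernel \eqref{kappa}, so that $\cK=\cB\cA$. By (H$_r$), the functions $\kappa$, $F_0$, $I$ and the integrand of $\cA I$ are $C^r$ functions of bounded semialgebraic maps determined by the geometry. By Lemma \ref{atlas}, they have bounded norms of order $r$ in atlases which depend only on $r$ and the geometry. By Lemmas \ref{integral} and \ref{refine}, the same is true of $F=F_0+\cA I$.

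Recall that $V=F+\cK S(V)$ and that $V$ is bounded. The first part of Lemma \ref{gain}, together with Lemma \ref{refine}, gives an atlas $\Phi_0$ with $\|V\|_{0,\Phi_0}\le C$. Suppose that $\|V\|_{j,\Phi_j}\le C$ for some $j<r$. Then $\|S(V)\|_{j,\Phi_j}\le C$ by the chain rule, and the second part of Lemma \ref{gain} leads to an atlas $\Phi_{j+1}$ with $\|V\|_{j+1,\Phi_{j+1}}\le C$. After $r$ steps, $V$ and $S(V)$ have bounded norms of order $r$. So does $\cA S(V)$, by Lemmas \ref{refine} and \ref{integral}. One more common refinement gives the following theorem.

\begin{theorem}\label{smooth}
Assume {\rm(H$_r$)}. There is an atlas $\Phi$ of $Q$, depending only on $r$ and the geometry, such that the solution $V$ of \eqref{int} and the function $W=\cA S(V)$ satisfy
\[
\|V\|_{r,\Phi}+\|S(V)\|_{r,\Phi}+\|W\|_{r,\Phi}+\|I\|_{r,\Phi}\le C .
\]
\end{theorem}

Note that the same atlas serves for all $c,\hat K,\hat I,\hat V_0$ and $S$.

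\subsubsection{Space and Time Discretization}

From now on $r=2k$, and $\Phi$ is the atlas of Theorem \ref{smooth}. Let $n$ be even and $h=1/n$. We divide $(0,1)$ into $n$ equal subintervals and place $k$ Gaussian nodes in each. On a cell we use the tensor product of this grid in the free variables, with the product weights $\omega_w>0$.

To interpolate, we join the subintervals in pairs. Each pair contains $2k$ nodes, which determine a polynomial of degree $2k-1$. Let $\pi_h$ be the resulting piecewise polynomial tensor product interpolation, the pairs being taken half-open. We define $\Pi_h$ on $Q$ by
\[
(\Pi_hf)\circ\phi=\pi_h(f\circ\phi),\qquad\phi\in\Phi .
\]
The function $\Pi_hf$ is determined by the values of $f$ on a set $Q_h$ of $O(h^{-d-1})$ points. The operators $\pi_h$ are local, are uniformly bounded in the maximum norm, and reproduce polynomials of degree $2k-1$. Taylor's formula therefore gives
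\begin{equation}\label{interp}
\|f-\Pi_hf\|_\infty\le Ch^{2k}\|f\|_{2k,\Phi}.
\end{equation}

To integrate, we apply the Gaussian rule to each $G_\phi$ in \eqref{fibre}. Thus an atlas $\Psi$ of a product $X\times Y$ defines the rule
\begin{equation}\label{rule}
\int_Yg(x,y)\,dy\approx\sum_{\phi\in\Psi\ \text{full},\ x\in\phi'(D')}\ \sum_w\omega_w\,J(u,w)\,g\big(x,\chi(u,w)\big),
\end{equation}
where $u=(\phi')^{-1}(x)$. This rule has $O(h^{-m})$ nodes, all in $Y$. Its weights are nonnegative and their sum is at most $C$. Since $J\in C_b^{2k}$, its error is at most $Ch^{2k}\|g\|_{2k,\Psi}$, uniformly in $x$.

The integrands in \eqref{A} and \eqref{B} are built from $f$ and $W$ by composition with fixed semialgebraic maps and multiplication by $C^{2k}$ functions of such maps. By Lemmas \ref{atlas} and \ref{refine}, there are atlases $\Psi_A$ of $Q\times[-\tau_{max},T]$ and $\Psi_B$ of $Q\times\Omega$ in which their norms of order $2k$ are at most $C\|f\|_{2k,\Phi}$ and $C\|W\|_{2k,\Phi}$. These atlases again depend only on $k$ and the geometry. Let $\cA_h$ and $\cB_h$ be the operators obtained by applying the corresponding rules \eqref{rule} to \eqref{A} and \eqref{B}. Then
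\begin{equation}\label{quad}
\|(\cA-\cA_h)f\|_\infty+\|(\cB-\cB_h)f\|_\infty\le Ch^{2k}\|f\|_{2k,\Phi}.
\end{equation}

The numerical scheme is
\begin{equation}\label{scheme}
V^h=\mathcal G_h(V^h),\qquad \mathcal G_h(U)=\Pi_h\Big(F_0+\cA_hI+\cB_h\Pi_h\cA_h\,S(U)\Big).
\end{equation}
This is a finite system of equations for the values of $V^h$ on $Q_h$.

We must check that it is solvable. The operator $\Pi_h$ may use values at later times. However, the charts are Lipschitz, so $t$ varies by at most $Ch$ over the image of one interpolation block. The argument which gave \eqref{weights} still applies to $\cB_h$. Hence, with constants independent of $\gamma$,
\[
\|\Pi_hf\|_\gamma\le Ce^{C\gamma h}\|f\|_\gamma,\qquad\|\cB_hf\|_\gamma\le C\|f\|_\gamma .
\]
Let $e_\gamma(y,s)=e^{\gamma s}$. The coefficients of $\cA_h$ are nonnegative, so $|\cA_hf|\le\|f\|_\gamma\,\cA_he_\gamma$. Since $\|e_\gamma\|_{2k,\Phi}$ is finite, \eqref{weights} and \eqref{quad} give
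\[
\|\cA_hf\|_\gamma\le\Big(\frac1{c\gamma}+C(\gamma)h^{2k}\Big)\|f\|_\gamma .
\]
It follows that $\mathcal G_h$, acting on all bounded functions on $Q$, has Lipschitz constant at most
\[
C_1\,e^{C_1\gamma h}\Big(\frac1{c\gamma}+C(\gamma)h^{2k}\Big)
\]
in the norm $\|\cdot\|_\gamma$, where $C_1$ does not depend on $\gamma$ or $h$. We fix $\gamma=4C_1/c$. The displayed quantity then tends to $1/4$ as $h\to0$, and Banach's theorem yields the following.

\begin{theorem}\label{solve}
Assume {\rm(H$_{2k}$)}. There are $\gamma,h_0>0$ such that, for $h\le h_0$, the map $\mathcal G_h$ is a contraction with constant $1/2$ in the norm $\|\cdot\|_\gamma$. In particular, \eqref{scheme} has a unique solution.
\end{theorem}

\subsubsection{Error Analysis}

We insert the exact solution in the scheme. With $W=\cA S(V)$, equation \eqref{int} gives
\begin{align*}
V-\mathcal G_h(V)=(V-\Pi_hV)+\Pi_h\Big(&(\cA-\cA_h)I+(\cB-\cB_h)W\\
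&+\cB_h(W-\Pi_hW)+\cB_h\Pi_h(\cA-\cA_h)S(V)\Big).
\end{align*}
The operators $\Pi_h$ and $\cB_h$ are uniformly bounded. By Theorem \ref{smooth}, \eqref{interp} and \eqref{quad}, each of the five terms is $O(h^{2k})$. Theorem \ref{solve} then implies
\[
\|V-V^h\|_\gamma\le\|V-\mathcal G_h(V)\|_\gamma+\tfrac12\|V-V^h\|_\gamma ,
\]
so that $\|V-V^h\|_\gamma\le Ch^{2k}$. For the fixed point iterates
\begin{equation}\label{iter}
V^{h,(0)}=0,\qquad V^{h,(\nu)}=\mathcal G_h\big(V^{h,(\nu-1)}\big),
\end{equation}
the same theorem gives $\|V^h-V^{h,(\nu)}\|_\gamma\le2^{-\nu}\|V^h\|_\gamma$. As $\gamma$ is fixed, the weighted norm is equivalent to the maximum norm. We have arrived at our main result.

\begin{theorem}\label{main}
Let $d,k\ge1$ and assume {\rm(H$_{2k}$)}. The nodes and weights of the scheme \eqref{scheme} depend only on $k$, $h$ and the geometry. There are constants $C,h_0>0$, depending only on $k$, $c$, $L$ and the geometry, such that for $h\le h_0$ the scheme has a unique solution and
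\[
\sup_{Q}|V-V^h|\le C\,h^{2k}.
\]
The iterates \eqref{iter} satisfy $\sup_Q|V-V^{h,(\nu)}|\le C\,(h^{2k}+2^{-\nu})$.
\end{theorem}

\subsubsection{Computational Implementation and Complexity}

The atlases are determined once, independently of $h$. If the geometry is defined with real algebraic coefficients, they can be found by an algorithm. Indeed, they result from finitely many applications of Lemma \ref{atlas} to explicitly defined sets and maps. For a finite list of candidate charts, the conclusion of that lemma is a first-order statement about the coefficients which define their graphs. By the Tarski--Seidenberg theorem \cite{BCR}, this statement is decidable for algebraic coefficients. Moreover, if it holds for some real coefficients, then it holds for some algebraic ones. An enumeration of the candidates therefore terminates. We make no claim of efficiency for this step.

For the remaining work we assign unit cost to an arithmetic operation, including the integer part, and to an evaluation of the data, of the exponential, or of a fixed semialgebraic function. The latter covers the charts, their inverses and their Jacobians. A value of an interpolant then costs $O(1)$.

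One iteration of \eqref{iter} applies $\cA_h$ and $\cB_h$ at the $O(h^{-d-1})$ points of $Q_h$, with $O(h^{-1})$ and $O(h^{-d})$ nodes per point, respectively. It costs $O(h^{-2d-1})$ operations. By Theorem \ref{main}, $O(\log(1/h))$ iterations suffice. Hence, under (H$_{2k}$), the accuracy $\varepsilon$ is reached in
\[
O\big(\varepsilon^{-(2d+1)/(2k)}\log(1/\varepsilon)\big)
\]
operations. If (H$_r$) holds for all $r$, the cost is $O(\varepsilon^{-\delta})$ for every $\delta>0$, with a constant depending on $\delta$ and on the problem.

\subsection{Delay Equation on a Uniform Grid}

We now consider the scheme of \cite{LB} itself. As in Theorem 2.4 of that paper, no rank reduction is applied. We make the following hypothesis.

\medskip
\noindent{\bf (U)} \emph{$\Omega=[-1,1]^2$, $\tau=|x-y|/v$, and the kernel is $K(|x-y|)$ with $K\in C^3[0,2\sqrt2]$. The history $V_0$ is of class $C^3$ on its closed domain, and $S$ is as in {\rm(H$_3$)}. The input belongs to $W^{2,\infty}(\Omega\times(0,T))$, and $I(\cdot,t)$ is bounded in $H^3(\Omega)$.}
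\medskip

By rescaling time we may take $v=1$. Let $k\ge2$. We divide $\Omega$ into squares of side $h$, and denote by $\Omega_h$ the set of Gaussian nodes, $k^2$ in each square, with weights $\omega_y$. Let $t_i=ih_t$ and $T=Mh_t$. For $x\in\Omega_h$ and $2\le i\le M$ the scheme is
\begin{equation}\label{bdf}
c\,\frac{3U_i-4U_{i-1}+U_{i-2}}{2h_t}=I(x,t_i)-U_i+\sum_{y\in\Omega_h}\omega_yK(|x-y|)\,S\big(U(y,t_i-|x-y|)\big).
\end{equation}
Here $U=V_0$ for $t\le0$, and for $t>0$ the function $U$ interpolates the values $U_i$ linearly. The value $U_1$ is computed by the explicit Euler method. Interpolating the history as well would only add $O(h_t^2)$ to each equation. For small $h_t$, independently of $h$, each step is uniquely solvable by contraction.

\subsubsection{Space Discretization}

Let $E_hf$ be the Gaussian sum of $f$ minus its integral over $\Omega$. The quadrature error in \eqref{bdf} is
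\[
q(x,t)=E_h\Big(K(|x-\cdot|)\,S\big(V(\cdot,t-|x-\cdot|)\big)\Big).
\]
In general the integrand has a kink on the circle $|x-y|=t$. For this reason we estimate the integrals of $q$ in time, rather than $q$ itself.

Write $[f]$ for the total mass of the third distributional derivatives of $f$ in the interior of $\Omega$. We shall use three estimates:
\begin{equation}\label{three}
|E_hf|\le Ch^3[f],\qquad \big|E_h|x-\cdot|\,\big|\le Ch^3,\qquad
\Big\|\int_\Omega|\cdot-y|\,g(y)\,dy\Big\|_{H^3(\Omega)}\le C\|g\|_\infty .
\end{equation}
The first, for continuous $f$, follows from the Bramble--Hilbert lemma and the planar embedding $W^{3,1}\subset C^0$, after mollification inside each square. For the second, the $O(1)$ squares within distance $h$ of $x$ contribute $O(h^3)$. The rule is exact for cubics, so a square at distance $\rho\ge h$ contributes $O(h^6\rho^{-3})$, and these terms add up to $O(h^3)$. For the third, the Laplacian of the integral is $|\cdot|^{-1}*(g1_\Omega)$. Its gradient is a multiple of the Riesz transform of $g1_\Omega$, which is bounded in $L^2$.

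We also need to substitute $\rho=|x-y|$ in a function $\Gamma(y,\rho)$ of class $W^{2,\infty}(\Omega\times(0,2\sqrt2))$. Suppose that the third derivatives of $\Gamma$ are measures dominated by $\mu(dy)\,d\rho+dy\,\lambda(d\rho)$, where $\mu$ and $\lambda$ are finite positive measures. We claim that, for every $x\in\Omega$,
\begin{equation}\label{radial}
\Big[\Gamma(\cdot,|x-\cdot|)-\Gamma_\rho(x,0)\,|x-\cdot|\Big]\le C\big(\|\Gamma\|_{W^{2,\infty}}+\|\mu\|+\|\lambda\|\big).
\end{equation}
First let $\Gamma$ be smooth. We have $|D^j\rho|\le C\rho^{1-j}$ and $|\Gamma_\rho(y,\rho)-\Gamma_\rho(x,0)|\le C\rho\|\Gamma\|_{W^{2,\infty}}$. So the function in brackets has bounded second derivatives, and its third derivatives are at most
\[
C\big(|D^3\Gamma|(y,\rho)+\|\Gamma\|_{W^{2,\infty}}/\rho\big).
\]
In general, we dilate $\Gamma$ slightly and mollify it. This gives $\Gamma_\epsilon\to\Gamma$ in $C^1$, with $|D^3\Gamma_\epsilon|\le\mu_\epsilon(y)+\lambda_\epsilon(\rho)$, where $\|\mu_\epsilon\|_{L^1}\le C\|\mu\|$ and $\|\lambda_\epsilon\|_{L^1}\le C\|\lambda\|$. Integration in $y$, using polar coordinates for $\lambda_\epsilon$, and lower semicontinuity of $[\,\cdot\,]$ prove \eqref{radial}.

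Let us now examine the solution. Since $V$ is bounded, so is $V_t$, and $W=\cA S(V)$ has two bounded time derivatives. For $t\ge0$, equation \eqref{int} reads
\begin{gather*}
V(x,t)=F(x,t)+\int_\Omega\Gamma^{y,t}(|x-y|)\,dy,\\
\Gamma^{y,t}(\rho)=K(\rho)\big(W(y,t-\rho)-e^{-t/c}W(y,-\rho)\big).
\end{gather*}
The second derivatives of $|x-y|$ are integrable, so $V\in W^{2,\infty}(\Omega\times(0,T))$. Consequently $\partial_sS(V(y,s))$ is Lipschitz in $s$ on each side of $s=0$, with a bounded jump there, uniformly in $y$.

Two further bounds follow. First, the time derivative of the integral in \eqref{nfe} is Lipschitz in $t$, because the annulus $t<|x-y|\le t'$ meets $\Omega$ in a set of area $O(t'-t)$. So $V_{ttt}$ is bounded for $t>0$. Second, $(\Gamma^{y,t})''$ has uniformly bounded variation. We apply \eqref{radial} to $\Gamma^{y,t}$, with the roles of $x$ and $y$ exchanged, and integrate in $y$. The subtracted term is covered by the third estimate in \eqref{three}. We get $[V(\cdot,t)]\le C$, and therefore $[S(V(\cdot,t))]\le C$.

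Finally, put $P(y,s)=\int_0^sS(V(y,\sigma))\,d\sigma$. This function belongs to $W^{2,\infty}(\Omega\times(-\tau_{max},T))$. Its third derivatives are as follows.
\begin{itemize}
\item The mixed ones are bounded, because $S(V)$ is continuous across $s=0$ and of class $W^{2,\infty}$ on each side.
\item The derivative $\partial_s^3P$ is a bounded function plus a measure with bounded density on $s=0$.
\item The derivatives $D_y^3P$ are dominated by $\mu(dy)\,ds$, where $\mu$ is the finite measure $\int_{-\tau_{max}}^T|D_y^3S(V(\cdot,\sigma))|\,d\sigma$.
\end{itemize}
Hence \eqref{radial} applies to $\Gamma(y,\rho)=K(\rho)P(y,t-\rho)$, uniformly in $t$. By the first two estimates in \eqref{three}, $E_h\Gamma(\cdot,|x-\cdot|)=O(h^3)$. Taking the difference at two times, we conclude that
\begin{equation}\label{qint}
\Big|\int_{t'}^{t}q(x,s)\,ds\Big|\le Ch^3,\qquad 0\le t'\le t\le T .
\end{equation}

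\subsubsection{Error Analysis}

By the preceding bounds, $q(x,\cdot)$ is Lipschitz and its derivative has bounded variation, uniformly in $x$ and $h$. Applying \eqref{qint} to one time step gives $h_t|q(x,t_i)|\le C(h^3+h_t^2)$. The composite trapezoidal rule integrates $q(x,\cdot)$ with error $O(h_t^2)$. Using \eqref{qint} again, we obtain
\begin{equation}\label{qsum}
\Big|h_t\sum_{i=2}^jq(x,t_i)\Big|\le C(h^3+h_t^2).
\end{equation}

Let $e_i=U_i-V(\cdot,t_i)$ and $\varepsilon_j=\max_{i\le j}\max_{\Omega_h}|e_i|$. Then $e_0=0$ and
\[
e_1=\frac{h_t}{c}\,q(x,0)+O(h_t^2)=O(h^3+h_t^2).
\]
The backward difference and the linear interpolation are applied to $V$ only for $t\ge0$, where their errors are $O(h_t^2)$. Thus
\begin{equation}\label{erreq}
c\,\frac{3e_i-4e_{i-1}+e_{i-2}}{2h_t}=q(x,t_i)+O(\varepsilon_i+h_t^2),\qquad i\ge2 .
\end{equation}
We sum these equations before taking absolute values, as in Spijker's stability analysis of multistep methods. The numerators for $i=2,\dots,j$ add up to $3e_j-e_{j-1}-3e_1$. By \eqref{qsum},
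\[
3\varepsilon_j\le\varepsilon_j+C(h^3+h_t^2)+Ch_t\sum_{i=1}^j\varepsilon_i .
\]
For small $h_t$ the discrete Gronwall inequality applies, and we obtain the following theorem.

\begin{theorem}\label{uniform}
Assume {\rm(U)} and let $k\ge2$. If $h_t$ is sufficiently small, independently of $h$, the scheme \eqref{bdf} has a unique solution and
\[
\max_{0\le i\le M}\ \max_{x\in\Omega_h}|U_i(x)-V(x,t_i)|\le C\,(h_t^2+h^3).
\]
The constant depends only on $k,c,v,T$ and on a bound for the norms in {\rm(U)}.
\end{theorem}

\section{Examples}

The two examples below are treated analytically. In both, $\Omega=[-1,1]^2$, $\tau=|x-y|$ and $c=1$. The symbols $c_1,c_2,\dots$ denote positive constants.

\subsection{Sharpness of the Third Order}

{\bf Example 1.} Let $K\equiv1$, $S(u)=u$, $V_0(x,t)=t$, and
\[
I(x,t)=1-3t+g(x),\qquad g(x)=\int_\Omega|x-y|\,dy .
\]
The function $g$ is of class $C^2$ and belongs to $H^3(\Omega)$, so (U) holds. The exact solution is $V=t$. For this solution the time discretization is exact, and $q(x)=-E_h|x-\cdot|$ does not depend on $t$. The remainder in \eqref{erreq} is at most $5\varepsilon_i$. Summing over $i$, we get
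\begin{equation}\label{low}
(T-h_t)\max_{\Omega_h}|q|\le(4+5T)\,\varepsilon_M .
\end{equation}

To bound $q$ from below we use an energy argument familiar from discrepancy theory. Let $\mu_h$ be the signed measure of total mass zero which represents $E_h$. Then
\[
\sum_{x\in\Omega_h}\omega_xq(x)=\mathcal E-E_hg,\qquad\mathcal E=-\iint|x-y|\,d\mu_h(x)\,d\mu_h(y).
\]
The identity $|z|=c_1\int_{\Rb^2}(1-\cos z\cdot\xi)|\xi|^{-3}d\xi$ gives $\mathcal E=c_1\int|\hat\mu_h|^2|\xi|^{-3}d\xi$.

Choose a nonzero smooth function on the reference square which is nonnegative and vanishes near the boundary and the nodes. Let $f$ be the sum of its rescaled copies in all squares of the grid. Then $|E_hf|=\int f$ is a positive constant independent of $h$. By Parseval's formula and the Cauchy--Schwarz inequality,
\[
|E_hf|^2\le C\,\mathcal E\int|\hat f|^2|\xi|^3d\xi\le C\,\mathcal E\,\|\nabla f\|_{L^2}\|D^2f\|_{L^2}\le C\,\mathcal E\,h^{-3}.
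\]
Hence $\mathcal E\ge c_2h^3$. On the other hand, $E_hg=o(h^3)$. Indeed, $h^{-3}E_h$ is uniformly bounded on $H^3(\Omega)$ by \eqref{three}, and it tends to zero on the dense set of smooth functions, since $k\ge2$. Therefore $\max_{\Omega_h}|q|\ge c_3h^3$ for small $h$, and \eqref{low} gives
\[
\varepsilon_M\ge c_4h^3
\]
for every fixed $k\ge2$ and all small $h$ and $h_t$. Thus the order $2k$ of \cite[Theorem 2.4]{LB} is lost in the presence of the delay, although $V$, $K$ and $S$ are polynomials.

The input can be made a polynomial as well. Replace $g$ by a polynomial within distance $\epsilon$ of it in $C^2(\Omega)\cap H^3(\Omega)$. By linearity and Theorem \ref{uniform}, the error changes by at most $C\epsilon(h_t^2+h^3)$. For small $\epsilon$, the lower bound therefore persists whenever $h_t^2\le h^3$. To this modified problem Theorem \ref{main} applies for every $k$.

\subsection{A Singular Front}

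{\bf Example 2.} Let $K=e^{-|x-y|^2}$, $S=\tanh$, $I\equiv1$, $V_0\equiv0$ and $T\ge1/4$. Denote by $a(t)$ the spatially constant solution of the same problem on the whole plane. It vanishes for $t\le0$, and $a(t)=t+O(t^2)$ for small $t>0$. We compare it with $V$ in the region
\[
Z=\{(x,t):\ x\in\Omega,\quad 0\le t\le\tfrac14,\quad x_1+t\le1,\quad |x_2|+t\le1\}.
\]
Put $\delta=1+x_1$ and $\eta=t-\delta$. For $(x,t)\in Z$, the disc of radius $t$ about $x$ can leave $\Omega$ only through the left side. Subtracting the two equations, we find
\begin{equation}\label{diff}
(a-V)(x,t)=\int_0^te^{s-t}\Big(R(x,s)+\int_\Omega K\,\big(S(a)-S(V)\big)(y,s-|x-y|)\,dy\Big)ds .
\end{equation}
Here $R$ is the contribution of the exterior of $\Omega$. It vanishes for $s\le\delta$, and otherwise
\[
R(x,s)=\int_\delta^se^{-\rho^2}\,S(a(s-\rho))\,2\rho\arccos(\delta/\rho)\,d\rho .
\]
Since $\rho\arccos(\delta/\rho)\le C\sqrt{\rho-\delta}$, we have $|R|\le C(s-\delta)_+^{5/2}$.

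The points $(y,s-|x-y|)$ with nonnegative time which occur in \eqref{diff} lie in $Z$, and their value of $\eta$ is at most $s-\delta$. Gronwall's inequality on each set $Z\cap\{\eta\le\eta_0\}$ therefore gives $|a-V|\le C\eta_+^{7/2}$. Inserting this bound in \eqref{diff}, we see that the second term contributes only $O(\eta_+^{9/2})$.

For $t=1/4$ and small $\eta>0$ we have $2\rho\arccos(\delta/\rho)=\sqrt{2(\rho-\delta)}\,(1+O(\eta))$ on the range of integration. Evaluating the first term, we obtain
\begin{equation}\label{front}
V(x,\tfrac14)=a(\tfrac14)-\frac{8\sqrt2}{105}\,e^{-1/16}\,\eta_+^{7/2}+O(\eta_+^{9/2}),\qquad\eta=-\tfrac34-x_1,
\end{equation}
for small $|\eta|$ and $|x_2|\le3/4$.

A function of $\eta$ which belongs to $H^4$ and vanishes for $\eta\le0$ is $o(\eta^{7/2})$ as $\eta\to0^+$. Hence $V(\cdot,\frac14)\notin H^4(\Omega)$, and the hypothesis of \cite[Theorem 4.1]{PVG} fails for all spatial orders $s\ge4$.

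Adaptive refinement does not remove this obstacle. Consider a mesh of $\Omega$ with $N$ convex elements, each containing a disc of radius at least $\vartheta$ times its diameter. Consider on this mesh piecewise polynomials of degree at most $p$, with $\vartheta$ and $p$ fixed. Put $\lambda=1/N$. Some element meets the segment $\{\eta=2\lambda,\ |x_2|\le1/2\}$ in a length at least $\lambda$. Shrink this element about a point of the intersection until its diameter is $\lambda$. We see that the element contains a disc of radius $\vartheta\lambda$ inside the strip $\lambda\le\eta\le3\lambda$.

By scaling and compactness, on the horizontal diameter of this disc the function $\eta^{7/2}$ is at distance at least $c_5\lambda^{7/2}$ from the polynomials of degree $p$. By \eqref{front}, for large $N$ every such piecewise polynomial approximation of $V(\cdot,\frac14)$ has maximum error at least
\[
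c_6\,N^{-7/2}.
\]
On a uniform grid of step $h$, the same argument with $\lambda=h$ gives the lower bound $c_7h^{7/2}$.

In contrast, (H$_r$) holds here for all $r$. With $N$ unknowns in the whole space-time cylinder, the scheme \eqref{scheme} has error $O(N^{-2k/3})$ for every $k$. There is no contradiction, because its approximations are piecewise polynomial in the variables of the charts, and these may degenerate at a front. For instance, $\eta=w^2$ turns $\eta^{7/2}$ into $w^7$.

\section{Conclusions}

For semialgebraic domains and delays, and data satisfying (H$_{2k}$), the neural field equation can be solved with uniform error $O(h^{2k})$ on a finite time interval. No compatibility condition and no hypothesis on the solution are needed, because the singularities up to any fixed order are resolved by finitely many charts determined by the geometry. On the square with constant propagation speed, the uniform-grid scheme of Lima and Buckwar without rank reduction has spatial order exactly $3$ in the worst case, under (U) and for every $k\ge2$.

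The high order result is asymptotic. We have not estimated the number of charts or the constants, which depend on $k$ and $T$, and we have not implemented the method. Finding small explicit atlases for polygons would be the next step towards its practical use.

\end{document}
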